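# Size of finite abstractions that preserve a linear family of QSR dissipation inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** A grid abstraction inherits many dissipation inequalities at once, but its size is exponential in the state dimension. This paper determines how many states this property requires. We consider discrete time systems with $m$ inputs and $m$ outputs, all with values in $[-1,1]$, and a linear space of QSR supply rates of dimension $d\ge2$. Any finite abstraction of precision $\epsilon$ can be refined so that it inherits, up to an additional offset of order $\beta\ge24m^2\epsilon$, every quasi-dissipation inequality from this space that has a bounded storage function. The number of states grows by a factor $O(\beta^{-(3d-1)/2})$, whatever the state dimension. If the space contains the passivity supply rate, this factor is optimal: we construct one Lipschitz system whose smallest such abstraction has $\Theta(\epsilon^{-m}\beta^{-(3d-1)/2})$ states for all small $\beta\geq 24m^2\epsilon$. The lower bound allows arbitrary abstract states and arbitrary abstract storage functions.

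**Key words.** Dissipativity, passivity, abstraction, simulation, lower bounds

## 1. Introduction

Finite abstractions allow a dynamical system to be analyzed with the algorithms used for software. When the analysis relies on passivity or on a gain bound, the abstraction must retain the corresponding dissipation inequality. One inequality is often not enough. A system has a whole curve of input and output passivity indices, and the useful point on this curve depends on what the system is later connected to.

Agarwal, Sajja, Antsaklis and Gupta [1] studied the QSR dissipativity of the grid abstractions of [2] under approximate input-output simulation [3]. They showed that the abstraction of a dissipative system with a Lipschitz storage function is quasi-dissipative, that is, dissipative once a constant offset is added to the supply rate. Related results for incrementally stable controllers are due to Xu, Ozay and Gupta [4]. The grid is built without reference to a supply rate, so one grid inherits all such inequalities together. The cost is its size. For Lipschitz dynamics on a box in $\mathbb R^n$ and a fixed sampling time, precision and offset of order $\epsilon$ are obtained with about $\epsilon^{-n}$ states.

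We ask how far this size can be reduced when any finite transition system may be used. For a $d$-dimensional space of supply rates that contains the passivity supply rate, with $d\ge 2$, the worst-case cost of inheriting the inequalities up to an offset of order $\beta$ is a factor
$$\beta^{-(3d-1)/2}$$
in the number of states. This holds for bounded signals, bounded storage functions, and small $\beta$ at least a constant multiple of the precision. The upper bound does not involve $n$ and needs no continuity of the dynamics or of the storage functions. The lower bound holds for a single system with Lipschitz dynamics, output and storage functions.

The two parts of the exponent $d+(d-1)/2$ have different origins. The abstraction must keep $d$ energy balances to accuracy $\beta$. It must also remember, to accuracy $\sqrt\beta$, which of the supply rates is currently almost lossless.

The closest earlier lower bounds concern other quantities. Delimpaltadakis and Gleizer [5] bound the size of abstractions of autonomous systems in terms of the error in their state trajectories. Fijalkow, Gawrychowski and Ohlmann [6] bound the size of universal graphs without negative cycles, for scalar weights. Their linear graphs are finite energy counters, and we use an approximate form of their observation that potential inequalities are tight along a cycle of zero weight. Neither work treats a continuum of inequalities, and we know of no earlier matching bounds for that problem.

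Our upper bound combines two known ideas. The first is to replace a long-run average by a discounted one, as in [7]. The second is to cover a convex body by balls of its Hilbert geometry. The exponent $(d-1)/2$ for such coverings is known [8, 9, 10, 11], and we include a proof of the version we need only for completeness.

Section 2 gives the definitions. Section 3 states the bounds, Section 4 contains examples, and Section 5 concludes. The longer proofs are in the Appendix.

**Notation.** For vectors, $\|\cdot\|$, $|\cdot|$ and $\|\cdot\|_1$ are the infinity, Euclidean and $\ell_1$ norms. We write $t_+=\max\{t,0\}$, and $\#$ denotes the number of elements of a set or of states of a system. The positive constants $c$ and $C$ may change from line to line. They never depend on $\epsilon$, $\beta$ or the abstraction.

## 2. Preliminaries

### 2.1. System description

Let $U=Y=[-1,1]^m$ and $Z=Y\times U$. A *system* $T$ is given by
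$$x^+=f(x,u),\qquad y=h(x,u),$$
where $X$ is any nonempty set, $f:X\times U\to X$ and $h:X\times U\to Y$. It has *no feedthrough* if $h$ depends only on $x$. The system $T$ plays the role of the sampled system $T_\tau(\Sigma)$ of [1]. We study the passage from $T$ to a finite model, and not the sampling step.

A *finite transition system* $T_q$ consists of a finite state set $X_q$, a finite input set $U_q\subset U$, a set of transitions $q\xrightarrow{\hat u}q'$, and an output map $H:X_q\times U_q\to Y$. It may be nondeterministic. An input $\hat u$ is *enabled* at $q$ if some transition $q\xrightarrow{\hat u}q'$ exists.

### 2.2. System relations

A transition $q\xrightarrow{\hat u}q'$ *matches* $(x,u)$ if
$$\|u-\hat u\|\le\epsilon\quad\text{and}\quad\|h(x,u)-H(q,\hat u)\|\le\epsilon .$$

**Definition 2.1.** For $\epsilon>0$, $T_q$ is an *$\epsilon$-abstraction* of $T$ if there are relations $\mathcal R,\mathcal R'\subset X\times X_q$ with the following properties.

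1. Every $x$ is $\mathcal R$-related to some $q$. For all $(x,q)\in\mathcal R$ and $u\in U$, some transition $q\xrightarrow{\hat u}q'$ matches $(x,u)$ and has $(f(x,u),q')\in\mathcal R$.
2. Every $q$ is $\mathcal R'$-related to some $x$. For all $(x,q)\in\mathcal R'$ and all $\hat u$ enabled at $q$, there are $u\in U$ and a transition $q\xrightarrow{\hat u}q'$ that matches $(x,u)$ and has $(f(x,u),q')\in\mathcal R'$.

These are the relations $T_q\preceq_{IOAS}^{(\epsilon,\epsilon)}T\preceq_{IOS}^{(\epsilon,\epsilon)}T_q$ that [1] establishes for the grid. As in the proofs there, the same input is used to match the output and the transition.

### 2.3. Dissipativity

Following [12], $T$ is *dissipative* for a supply rate $\omega:Z\to\mathbb R$ if there is a *storage function* $V:X\to[0,\infty)$ such that
$$V(f(x,u))-V(x)\le\omega(h(x,u),u)\qquad\text{for all }x,u.$$
For $T_q$, we require a function $W:X_q\to[0,\infty)$ with $W(q')-W(q)\le\omega(H(q,\hat u),\hat u)$ on every transition.

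A *QSR form* is a quadratic form $\pi(y,u)=y^TQy+2y^TSu+u^TRu$. Let $\|\pi\|_2$ be the spectral norm of its symmetric matrix. For $z,z'\in Z$,
$$|\pi(z)|\le2m\|\pi\|_2,\qquad|\pi(z)-\pi(z')|\le4m\|\pi\|_2\,\|z-z'\|.\tag{2.1}$$
Dissipativity for $\pi+b$, with a constant *offset* $b\ge0$, is called quasi-dissipativity.

**Definition 2.2.** Let $\mathcal L$ be a linear space of QSR forms and let $\beta\ge0$. An abstraction $T_q$ of $T$ is *$(\mathcal L,\beta)$-faithful* if the following holds for all $\pi\in\mathcal L$, $b\ge0$ and $E<\infty$. If $T$ is dissipative for $\pi+b$ with a storage function $V:X\to[0,E]$, then $T_q$ is dissipative for
$$\pi+b+\beta(\|\pi\|_2+E).$$
It is *weakly $(\mathcal L,\beta)$-faithful* if this holds for $b=0$.

The factor $\|\pi\|_2+E$ makes the definition invariant under scaling of the supply rate.

The reverse transfer holds for every $\epsilon$-abstraction. If $W$ is a storage function of $T_q$ for $\pi+b$, then by (2.1), $V(x)=\min\{W(q):(x,q)\in\mathcal R\}$ is one of $T$ for $\pi+b+4m\epsilon\|\pi\|_2$. Thus $T$ and a faithful abstraction satisfy the same inequalities with bounded storage, up to small offsets.

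## 3. Size of faithful abstractions

### 3.1. Upper bound

The first result refines any given abstraction, for example a grid, into a faithful one.

**Theorem 3.1.** *Let $\mathcal L$ have dimension $d\ge2$, and let $24m^2\epsilon\le\beta\le1$. If a system $T$ has an $\epsilon$-abstraction $T_0$, then it has an $(\mathcal L,\beta)$-faithful $\epsilon$-abstraction $T_q$ with*
$$\#T_q\le C\,\beta^{-(3d-1)/2}\;\#T_0,$$
*where $C$ depends only on $m$.*

*Proof.* See Appendix.

The added state is a discounted average of $d$ quadratic forms of past inputs and outputs. It is rounded so that the *relative* error in every abstract storage function is small.

### 3.2. Lower bound

The main result is that no construction improves this factor in general.

**Theorem 3.2.** *Let $\mathcal L$ have dimension $d\ge2$ and contain $y^Tu$.*

*(a) There are a constant $c>0$ and a system $T$ without feedthrough, with $X\subset\mathbb R^{3d+m+3}$ and globally Lipschitz $f$ and $h$, such that for $\epsilon+\beta\le c$ every $(\mathcal L,\beta)$-faithful $\epsilon$-abstraction of $T$ satisfies*
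$$\#T_q\ge c\,\epsilon^{-m}(\epsilon+\beta)^{-(3d-1)/2}.$$

*(b) If $d\ge3$ and $\mathcal L$ also contains $u^Tu$, the same statement with $d-1$ in place of $d$ holds for weakly faithful abstractions.*

*In both parts, faithfulness is used only for a bounded family of supply rates whose storage functions are uniformly bounded and uniformly Lipschitz.*

*Proof.* See Appendix.

**Corollary 3.3.** *Let $\mathcal L$ have dimension $d\geq2$ and contain $y^Tu$. Let $N(\epsilon,\beta)$ be the supremum, over all systems without feedthrough, of the least number of states of an $(\mathcal L,\beta)$-faithful $\epsilon$-abstraction. For sufficiently small $\beta$ and $24m^2\epsilon\le\beta$,*
$$c\,\epsilon^{-m}\beta^{-(3d-1)/2}\le N(\epsilon,\beta)\le C\,\epsilon^{-m}\beta^{-(3d-1)/2}.$$
*One system attains this order for all such $\epsilon$ and $\beta$.*

*Proof.* The lower bound is Theorem 3.2(a). For the upper bound, let the states of $T_0$ be the points $q\in\epsilon\mathbb Z^m\cap Y$ with $\|h(x)-q\|\le\epsilon$ for some $x$. Take the inputs $\epsilon\mathbb Z^m\cap U$, allow all transitions, and set $H(q,\hat u)=q$. With $\mathcal R=\mathcal R'=\{(x,q):\|h(x)-q\|\le\epsilon\}$, this is an $\epsilon$-abstraction with at most $(3/\epsilon)^m$ states. Now apply Theorem 3.1. ∎

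### 3.3. The system behind the lower bound

Theorem 3.2 rests on an auxiliary system in dimension $k\ge2$. Its set of *positions* is
$$\Xi=\{(M,\rho)\in\mathbb R^k\times[0,\infty):|M|\le\rho+1\}.$$
For each unit vector $\theta\in\mathbb R^k$, define
$$v_\theta(M,\rho)=1-(\theta\cdot M-\rho)_+\in[0,1].$$
A *move* is a pair $(w,p)\in\mathbb R^k\times\mathbb R^k$ with $|w|,|p|\le2$. It leads from $\xi=(M,\rho)$ to $\xi'=(M+p,\rho)$. It is *legal* if $\xi'\in\Xi$ and
$$v_\theta(\xi')-v_\theta(\xi)\le1-\theta\cdot w\qquad\text{for every unit vector }\theta.\tag{3.1}$$

**Definition 3.4.** Let $\Theta$ be a nonempty open subset of the unit sphere. A *$\gamma$-tracker* consists of a finite set $\mathcal Q$, functions $W_\theta:\mathcal Q\to\mathbb R$ for $\theta\in\Theta$, and a relation $\sim$ under which every position is related to some $q\in\mathcal Q$. Whenever $\xi\sim q$ and $(w,p)$ is a legal move from $\xi$ to $\xi'$, there must be a $q'$ with $\xi'\sim q'$ and
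$$W_\theta(q')-W_\theta(q)\le1-\theta\cdot w+\gamma\qquad\text{for all }\theta\in\Theta.\tag{3.2}$$

**Proposition 3.5.** *There is $c=c(k,\Theta)>0$ such that every $\gamma$-tracker with $0<\gamma\le c$ has $\#\mathcal Q\ge c\,\gamma^{-(3k-1)/2}$.*

*Proof.* See Appendix.

The next proposition embeds the auxiliary system in a deterministic Lipschitz system that accepts every input.

**Proposition 3.6.** *Under the hypotheses of Theorem 3.2, let $k=d$ in case (a) and $k=d-1$ in case (b). There is a system $T$ without feedthrough, with $X\subset\mathbb R^{3k+m+3}$ and globally Lipschitz $f$ and $h$, that has the following properties.*

1. *There are a nonempty open subset $\Theta$ of the unit sphere of $\mathbb R^k$ and a bounded family of supply rates $\omega_\theta=\pi_\theta+b_\theta$, $\theta\in\Theta$, for which $T$ has uniformly bounded and uniformly Lipschitz storage functions. Here $\pi_\theta\in\mathcal L$ and $b_\theta\ge0$, and $b_\theta=0$ in case (b).*
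2. *There are an integer $K$ and states $x(\xi,\bar y)$ with output $\bar y$, for $\xi\in\Xi$ and $\bar y\in Y$. For every legal move $(w,p)$ from $\xi$ to $\xi'$, some input sequence of length $K$ drives $x(\xi,\bar y)$ to $x(\xi',\bar y)$ with total supply $\sum\omega_\theta=1-\theta\cdot w$ for all $\theta\in\Theta$.*

*Proof.* See Appendix.

**Remark 3.7.**

1. Theorem 3.2 needs some hypothesis on $\mathcal L$. If the forms depend only on $u$, then constant inputs show that dissipativity forces $\pi+b\ge0$ on $U$, and every abstraction is faithful.
2. The abstract storage functions in Theorem 3.1 can be of order $(\|\pi\|_2+E)/\beta$, whereas the grid of [1] reuses $V$. The lower bound places no limit on their size.
3. Theorem 3.1 is an existence result. Its construction uses the set of inequalities that $T$ satisfies.
4. The system in Theorem 3.2 evolves in discrete time on an unbounded state space. We do not claim that it is the sampled version of a differential equation satisfying the output rate assumption of [1].

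## 4. Examples

**Example 1 (passivity indices).** For systems without feedthrough, Corollary 3.3 gives the following worst-case sizes.

| Quasi-dissipativity properties inherited | $\mathcal L$ | $d$ | Order of $N(\epsilon,\beta)$ |
|---|---|---|---|
| every input passivity index | $\mathrm{span}\{y^Tu,u^Tu\}$ | $2$ | $\epsilon^{-m}\beta^{-5/2}$ |
| every pair of passivity indices | $\mathrm{span}\{y^Ty,y^Tu,u^Tu\}$ | $3$ | $\epsilon^{-m}\beta^{-4}$ |
| every triple $(Q,S,R)$ | all QSR forms | $m(2m+1)$ | $\epsilon^{-m}\beta^{-(6m^2+3m-1)/2}$ |

Take $m=1$ and $\beta=24\epsilon$. Then $O(\epsilon^{-5})$ states suffice for all triples in every state dimension, and the exponent $5$ cannot be lowered. For small $\epsilon$, this is smaller than the grid whenever $n\ge6$.

**Example 2 (a delay line).** An exponent quadratic in $m$ already occurs for a stable linear system and weak faithfulness. Let $X=U^{m+1}$ and
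$$x^+=(u,x_1,\dots,x_m),\qquad y=x_{m+1}.$$
Let $P_1,\dots,P_r$, with $r=m(m+1)/2$, be positive semidefinite matrices that form a basis of the symmetric matrices. The functions $V_i(x)=\sum_jx_j^TP_ix_j$ satisfy
$$V_i(x^+)-V_i(x)=u^TP_iu-y^TP_iy.$$
Suppose an $\epsilon$-abstraction is weakly $(\mathcal L,\beta)$-faithful, where $\mathcal L$ contains these $r$ forms. Let $W_1,\dots,W_r$ be the corresponding abstract storage functions, and put $\gamma=\epsilon+\beta$.

Choose $q_0$ to minimize $\sum_iW_i$ among the states $\mathcal R$-related to $0$. Any $x\in X$ can be reached from $0$ in $m+1$ steps. Matching these steps from $q_0$ gives a state $q_x$ with
$$\delta_i:=W_i(q_x)-W_i(q_0)-V_i(x)\le C\gamma\qquad\text{for all }i.$$
Zero inputs return $x$ to $0$ in $m+1$ steps, so the choice of $q_0$ gives $\sum_i\delta_i\ge-C\gamma$. Hence $|\delta_i|\le C\gamma$ for all $i$.

By the two conditions of Definition 2.1, $q_x$ determines $x_{m+1}$ to within $2\epsilon$. It therefore also determines $\sum_{j\le m}x_jx_j^T$ to within $C\gamma$. This matrix ranges over a set with nonempty interior in $\mathbb R^r$, independently of $x_{m+1}$. Consequently
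$$\#T_q\ge c\,\epsilon^{-m}(\epsilon+\beta)^{-m(m+1)/2}.$$

## 5. Conclusion

For discrete time systems with bounded signals and storage, the worst-case cost of inheriting a linear family of quasi-dissipation inequalities is set by the dimension $d$ of the family. When $d\geq2$, the family contains passivity and $\beta\ge24m^2\epsilon$ is small, this cost is a factor of order exactly $\beta^{-(3d-1)/2}$.

Two questions remain open. If only inequalities without offset are to be inherited, Theorems 3.1 and 3.2(b) place the exponent between $(3d-4)/2$ and $(3d-1)/2$ under the hypotheses of the latter, and we have not determined it. We also do not know the optimal size when the abstract storage functions must stay bounded as $\beta\to0$.

## Appendix

### A covering lemma

**Lemma A.1.** *Let $d\ge2$, $\delta>0$ and $0<\eta\le1$. Let $\Omega\subset[-L,L]^d$ be a convex body, and let $A\subset\Omega$ be a nonempty set of points at distance at least $\delta$ from $\partial\Omega$. There are a set $\mathcal N\subset A$ with*
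$$\#\mathcal N\le C(d,L)\,\eta^{-d}\delta^{-(d-1)/2}$$
*and a map $G\mapsto[G]$ from $A$ to $\mathcal N$ such that $|\ell([G])-\ell(G)|\le\eta\,\ell(G)$ for every affine function $\ell$ that is nonnegative on $\Omega$.*

*Proof.* We use the existence of self-concordant barriers [13, Section 2.5] and their standard properties [14, Sections 4.1 and 4.2]. There is a $C^3$ function $F$ on $\operatorname{int}\Omega$, with positive definite Hessian, such that the following hold with $\|v\|_G^2=v^T\nabla^2F(G)v$.

- If $r=\|v\|_G<1$, then $G+v\in\operatorname{int}\Omega$ and $(1-r)^2\nabla^2F(G)\preceq\nabla^2F(G+v)\preceq(1-r)^{-2}\nabla^2F(G)$.
- For all $G'\in\Omega$, $\nabla F(G)\cdot(G'-G)\le\vartheta$, where $\vartheta$ depends only on $d$.

By the first property, every affine $\ell$ that is nonnegative on $\Omega$ satisfies
$$|\ell(G+v)-\ell(G)|\le\|v\|_G\,\ell(G).\tag{A.1}$$

Let $\mu$ be the measure with density $\sqrt{\det\nabla^2F}$. Let $A_t$ be the set of points of $\Omega$ whose distance from $\partial\Omega$ lies in $[t,2t)$. Its volume is at most $2t$ times the surface area of $\Omega$, hence at most $Ct$. By the second property, $|\nabla F|\le\vartheta/t$ on $A_t$. Since $\nabla F$ is injective,
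$$\int_{A_t}\det\nabla^2F=\operatorname{vol}\nabla F(A_t)\le Ct^{-d}.$$
The Cauchy–Schwarz inequality gives $\mu(A_t)\le Ct^{-(d-1)/2}$. Sum this over $t=\delta/2,\delta,2\delta,\dots$. The set $A'$ of points of $\Omega$ at distance at least $\delta/2$ from $\partial\Omega$ then has $\mu(A')\le C\delta^{-(d-1)/2}$.

For $G\in A$, let $\mathcal E(G)=\{G+v:\|v\|_G\le\eta/4\}$. Applying (A.1) to the distances from supporting hyperplanes shows that $\mathcal E(G)\subset A'$. The Hessian comparison gives $\mu(\mathcal E(G))\ge c\eta^d$. Let $\mathcal N\subset A$ be a maximal set whose ellipsoids are disjoint. It has the stated size.

For $G\in A$, choose $[G]\in\mathcal N$ so that $\mathcal E(G)$ and $\mathcal E([G])$ meet. Comparing both Hessians with the Hessian at a common point gives
$$\|[G]-G\|_G\le\frac\eta4\Big(1+\frac{16}9\Big)\le\eta.$$
The claim follows from (A.1). ∎

### Proof of Theorem 3.1

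**Normalization.** Let $\mathcal P$ be the set of pairs $(\omega,V)$ such that $\omega=\pi+b$ with $\pi\in\mathcal L$, $\|\pi\|_2\le1$ and $0\le b\le2m$, and $V:X\to[0,1]$ is a storage function for $\omega$. It suffices to make $T_q$ dissipative for $\omega+\beta$ for each such pair. Indeed, an inequality in Definition 2.2 with $\pi\neq0$ can be divided by $\|\pi\|_2+E$. If $\pi=0$, or if the divided offset exceeds $2m$, the supply rate is nonnegative on $Z$ and the zero storage function works.

Choose a basis $\varphi=(\varphi_1,\dots,\varphi_d)$ of $\mathcal L$ that is orthonormal for the Frobenius inner product. Each $\omega$ in $\mathcal P$ is then $\theta\cdot\varphi+b$ with $|\theta|\le\sqrt{2m}$. Set
$$\alpha=\frac\beta{6m},\qquad\eta=\frac\alpha3,\qquad W_\omega(G)=4+\frac{\theta\cdot G+b}\alpha\quad(G\in\mathbb R^d).$$
Note that $4m\epsilon\le\alpha\le1/6$.

Let $\Omega$ be the set where all $W_\omega\ge0$, and let $A$ be the set where all $W_\omega\ge1$. Then $0\in A$. Since $(\pm\varphi_i+2m,0)\in\mathcal P$, we have $\Omega\subset[-2m-1,2m+1]^d$. Since $|\nabla W_\omega|\le\sqrt{2m}/\alpha$, the points of $A$ are at distance at least $\alpha/\sqrt{2m}$ from $\partial\Omega$. Lemma A.1 gives a set $\mathcal N\subset A$ with
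$$\#\mathcal N\le C\alpha^{-d-(d-1)/2}.$$
Here $C$ depends only on $m$, because $d\le m(2m+1)$.

**Construction.** The states of $T_q$ are the pairs $(q,G)$, where $q$ is a state of $T_0$ and $G\in\mathcal N$. Inputs and outputs are those of $T_0$. For a transition $q\xrightarrow{\hat u}q'$ of $T_0$, put
$$\hat z=(H(q,\hat u),\hat u),\qquad G^+=(1-\alpha)G+\alpha\varphi(\hat z).$$
Include the transition $(q,G)\xrightarrow{\hat u}(q',[G^+])$ exactly when $G^+\in A$. By direct substitution,
$$W_\omega(G^+)=(1-\alpha)W_\omega(G)+\omega(\hat z)+4\alpha.\tag{A.2}$$

**Dissipativity.** We have $W_\omega\ge1$ on $\mathcal N$, $(1+\eta)(1-\alpha)\le1$, and $\omega+4\alpha\le4m+1$ on $Z$. Hence, on every transition,
$$W_\omega([G^+])\le(1+\eta)W_\omega(G^+)\le W_\omega(G)+\omega(\hat z)+4\alpha+(4m+1)\eta\le W_\omega(G)+\omega(\hat z)+\beta.$$

**Condition 1 of Definition 2.1.** Let $\mathcal R$ and $\mathcal R'$ be the relations for $T_0$. Relate $x$ to $(q,G)$ if $(x,q)\in\mathcal R$ and
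$$W_\omega(G)\ge V(x)+1\qquad\text{for all }(\omega,V)\in\mathcal P.$$
Every $x$ is related to some state, since $W_\omega([0])\ge4(1-\eta)\ge2$.

Take a related pair and an input $u$, and choose a matching transition of $T_0$ whose target is $\mathcal R$-related to $x^+=f(x,u)$. By (2.1), $\omega(\hat z)\ge\omega(h(x,u),u)-\alpha$. Then (A.2) and $V\le1$ give
$$W_\omega(G^+)\ge(1-\alpha)(V(x)+1)+\omega(h(x,u),u)+3\alpha\ge V(x^+)+1+\alpha.$$
Thus $G^+\in A$, and the transition is present in $T_q$. Its target is related to $x^+$, because
$$W_\omega([G^+])\ge(1-\eta)(V(x^+)+1+\alpha)\ge V(x^+)+1+\alpha-3\eta=V(x^+)+1.$$

**Condition 2 of Definition 2.1.** Relate $x$ to $(q,G)$ if $(x,q)\in\mathcal R'$. The point $G^+$ does not depend on $q'$. So if $\hat u$ is enabled at $(q,G)$, then it is enabled at $q$, and every $\hat u$-transition of $T_0$ from $q$ gives a transition of $T_q$. The condition is therefore inherited from $T_0$. ∎

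### Proof of Proposition 3.5

Let $\lambda=10^{-6}k^{-3}$, and let $\rho$ be the largest even integer not exceeding $\lambda/\gamma$. Since $\gamma\le c$, we may take $\rho$ to be large. A tracker remains a tracker when $\gamma$ increases, so we may also assume $\gamma\rho=\lambda$. We use only positions with this value of $\rho$ and denote them by $M$. We will find $c\rho^{(k-1)/2}$ disjoint subsets of $\mathcal Q$, each with at least $\rho^k$ elements.

**Step 1: two tests for legality.** A move $(w,p)$ from $M$ with $|M+p|\le\rho+1$ is legal in each of the following cases.

- **(L1)** $|w|\le1$ and $|M|\le\rho$.
- **(L2)** $|w-p|\le1$, and $\theta\cdot M\ge\rho$ for every unit vector $\theta$ with $\theta\cdot w>1$.

In case (L1), the left side of (3.1) is nonpositive and the right side is nonnegative. In case (L2), we have $-\theta\cdot p\le1-\theta\cdot w$. The left side of (3.1) is always at most $(-\theta\cdot p)_+$, which settles the case $\theta\cdot w\le1$. It is at most $-\theta\cdot p$ when $\theta\cdot M\ge\rho$, which settles the case $\theta\cdot w>1$.

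**Step 2: moves within a zone.** For a unit vector $a$, define
$$\|s\|_a=\max\Big\{|a\cdot s|,\ \frac{|s-(a\cdot s)a|}{\sqrt\rho}\Big\},\qquad M_a=(\rho+\tfrac12)a,\qquad\mathcal Z_a=\{M:\|M-M_a\|_a\le\tfrac14\}.$$
Every $M\in\mathcal Z_a$ satisfies
$$\rho\le|M|\le\rho+\tfrac34+\tfrac1{32}<\rho+1,\qquad\Big|\frac M{|M|}-a\Big|\le\frac1{4\sqrt\rho}.\tag{A.3}$$
A move $(a+p,p)$ between two points of $\mathcal Z_a$ is called *local* if $\|p\|_a\le1/(40\rho)$.

Local moves are legal. To check (L2), let $\theta$ be a unit vector and put $t=\sqrt\rho\,|\theta-a|$. Then $\theta\cdot a=1-t^2/(2\rho)$, and $|\theta\cdot s|\le(1+t)\|s\|_a$ for every $s$. If $\theta\cdot(a+p)>1$, then $20t^2<1+t$, so $t<1/4$. Therefore
$$\theta\cdot M\ge(\rho+\tfrac12)\Big(1-\frac{t^2}{2\rho}\Big)-\frac{1+t}4\ge\rho+\tfrac12-\tfrac1{16}-\tfrac5{16}>\rho.$$

**Step 3: moves between zones.** Let $a$ and $a'$ be unit vectors with $|a-a'|\ge4/\sqrt\rho$. We claim that from any $M\in\mathcal Z_{a'}$ one can reach $M_a$ by at most $12\rho$ legal moves with
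$$\sum(w-a)=a/4.\tag{A.4}$$
By (A.3), $M=(\rho+\sigma)\hat a$, where $|\hat a|=1$, $0\le\sigma\le1$ and $|a-\hat a|\ge3/\sqrt\rho$. Proceed as follows.

1. Make the move $(a,a-\hat a)$ a total of $\rho/2$ times. The positions $(\rho+\sigma-j)\hat a+ja$ have norm at most $\rho+1$, so (L2) applies. The last position is $\frac\rho2(a+\hat a)+\sigma\hat a$. Its norm is at most $\rho-\rho|a-\hat a|^2/8+1<\rho$.
2. Make the move $(a,-\sigma\hat a)$, which is legal by (L1).
3. Make the move $(a,a-\hat a)$ another $\rho/2$ times, again by (L2). This ends at $\rho a$.
4. Make the move $(a,a/4)$, which is legal by (L1). This ends in $\mathcal Z_a$.
5. Make $10\rho$ local moves with $p=a/(40\rho)$. This ends at $M_a$.

There are $11\rho+2\le12\rho$ moves. Only the last group contributes to (A.4), and it contributes $a/4$.

**Step 4: test directions.** Choose a spherical cap whose closure lies in $\Theta$. In this cap, choose a set $\mathcal A$ of at least $c\rho^{(k-1)/2}$ points with mutual distances at least $4/\sqrt\rho$. In Steps 4 to 6, $a\in\mathcal A$ is fixed.

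Extend $a$ to an orthonormal basis $a,e_2,\dots,e_k$, and put
$$\theta_1=a,\qquad\theta_i=\sqrt{1-\gamma}\,a+\sqrt\gamma\,e_i\quad(2\le i\le k).$$
For small $\gamma$ these vectors lie in $\Theta$, and $\theta_i\cdot a\ge1-\gamma$. Define
$$\Gamma s=(\theta_i\cdot s)_{i=1}^k,\qquad W(q)=(W_{\theta_i}(q))_{i=1}^k,\qquad\overline W(q)=\sum_{i=1}^kW_{\theta_i}(q).$$
By (3.2), the tracker answers each legal move with a state $q'$ such that, componentwise,
$$W(q')\le W(q)-\Gamma(w-a)+2\gamma\mathbf 1,\tag{A.5}$$
where $\mathbf 1=(1,\dots,1)$.

We have $|a\cdot s|\le\|\Gamma s\|_1$ and $\sqrt\gamma\,|e_i\cdot s|\le\|\Gamma s\|_1$. Hence $\Gamma$ is invertible and
$$\|s\|_a\le\sqrt{k/\lambda}\,\|\Gamma s\|_1=1000k^2\|\Gamma s\|_1.$$
With $\Lambda=25k\gamma$, it follows that
$$\|\Gamma p\|_1\le\Lambda\quad\Longrightarrow\quad\|p\|_a\le\frac1{40\rho}.\tag{A.6}$$
Let $q_0$ minimize $\overline W$ among the states related to $M_a$.

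**Step 5: states used in other zones have large storage.** Suppose $q$ is related to a point of $\mathcal Z_{a'}$, where $a'\in\mathcal A\setminus\{a\}$. Follow the moves of Step 3 and sum (A.5). The final state is related to $M_a$, so
$$\overline W(q_0)\le\overline W(q)-\frac{k(1-\gamma)}4+24k\gamma\rho.$$
Since $\gamma\le\gamma\rho=\lambda$ and $k\ge2$, this gives
$$\overline W(q)>\overline W(q_0)+\tfrac14.\tag{A.7}$$

**Step 6: the storage vector can be steered.** Let $\tau\in\mathbb R^k$ satisfy $\|\tau-W(q_0)\|_1\le\rho\Lambda$. We claim that some $q$ related to a point of $\mathcal Z_a$ has $\|\tau-W(q)\|_1\le\Lambda$.

Suppose not. Start from $M_a\sim q_0$. For $t=0,\dots,2\rho-1$, make the move $(a+p_t,p_t)$ defined by
$$\Gamma p_t=-\Lambda\,\frac{\tau-W(q_t)}{D_t},\qquad D_t=\|\tau-W(q_t)\|_1,$$
and let $q_{t+1}$ be the tracker's answer. By (A.6), all positions satisfy $\|M-M_a\|_a\le1/20$. So the moves are local, and $D_t>\Lambda$ by assumption. By (A.5),
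$$W(q_{t+1})=W(q_t)-\Gamma p_t+2\gamma\mathbf 1-r_t,\qquad r_t\ge0\text{ componentwise}.\tag{A.8}$$

To bound the discarded energy $r_t$, return to $M_a$ by the local moves $(a-p_t,-p_t)$ in reverse order. Sum (A.8) over the outward moves and (A.5) over the return moves. The terms $\Gamma p_t$ cancel, and the final state has $\overline W\ge\overline W(q_0)$. Hence
$$\sum_{t<2\rho}\|r_t\|_1\le8k\gamma\rho.$$
On the other hand, (A.8) gives $D_{t+1}\le D_t-\Lambda+2k\gamma+\|r_t\|_1$. Therefore
$$D_{2\rho}\le\rho\Lambda-2\rho\Lambda+4k\gamma\rho+8k\gamma\rho=-13k\gamma\rho<0.$$
This contradiction proves the claim.

**Step 7: counting.** Let $\mathcal Q_a$ be the set of states $q$ that are related to a point of $\mathcal Z_a$ and satisfy $\|W(q)-W(q_0)\|_1\le(\rho+1)\Lambda$. By Step 6, the $\ell_1$ balls of radius $\Lambda$ around the points $W(q)$, $q\in\mathcal Q_a$, cover an $\ell_1$ ball of radius $\rho\Lambda$. Comparing volumes gives $\#\mathcal Q_a\ge\rho^k$.

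Since $(\rho+1)\Lambda\le50k\lambda<1/4$, inequality (A.7) shows that no state of $\mathcal Q_a$ is related to a point of $\mathcal Z_{a'}$ for $a'\in\mathcal A\setminus\{a\}$. The sets $\mathcal Q_a$ are thus pairwise disjoint, and
$$\#\mathcal Q\ge\rho^k\,\#\mathcal A\ge c\rho^{(3k-1)/2}\ge c\,\gamma^{-(3k-1)/2}.\qquad∎$$

### Proof of Proposition 3.6

In case (a), let $\psi=1$ and let $\Phi=\varphi=(\varphi_1,\dots,\varphi_k)$ be a basis of $\mathcal L$. In case (b), let $\psi=u^Tu$ and choose $\varphi=(\varphi_1,\dots,\varphi_k)$ so that $\Phi=(\varphi,\psi)$ is a basis of $\mathcal L$. In both cases, take $\varphi_1=y^Tu$. For $w\in\mathbb R^k$, write $\bar w=w$ in case (a) and $\bar w=(w,0)$ in case (b).

**Step 1: encoding a move by signals.** The components of $\Phi$ are linearly independent on $Z$. So there are $\zeta_1,\dots,\zeta_d\in Z$ such that the vectors $\Phi(\zeta_j)$ form a basis of $\mathbb R^d$. Put $g=\frac12\sum_j\Phi(\zeta_j)$. Let $\mathbf e$ be the first coordinate vector of $\mathbb R^m$, and let $J$ be a large integer.

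Given $\bar y\in Y$ and $\kappa=\frac12(w,p)\in[-1,1]^{2k}$, define a sequence $z_0,\dots,z_{K-1}$ of length $K=1+2k+Jd$. It begins with
$$z_0=(\bar y,0),\qquad z_i=(0,\kappa_i\mathbf e)\quad(1\le i\le2k).$$
It continues with $J$ copies of $\sqrt{t_j}\,\zeta_j$ for each $j=1,\dots,d$, where the $t_j$ solve
$$\sum_{i=0}^{2k}\Phi(z_i)+J\sum_{j=1}^dt_j\Phi(\zeta_j)=Jg+\bar w.$$
We have $t_j=\frac12+O(1/J)$ uniformly in $(\bar y,\kappa)$. Fix $J$ so that all $t_j\in[\frac14,\frac34]$. Each $z_i=(y_i,u_i)$ then lies in $Z$ and is a Lipschitz function of $(\bar y,\kappa)$. Since $\Phi$ is quadratic, $\sum_{i<K}\Phi(z_i)=Jg+\bar w$.

It follows that $\sum_i\varphi(z_i)=g_0+w$ and $\sum_i\psi(z_i)=\Psi$, where $g_0\in\mathbb R^k$ and $\Psi$ are constants. Moreover $\Psi>0$. In case (a) it equals $K$, and in case (b) the numbers $\psi(\zeta_j)\ge0$ are not all zero. Define
$$\omega_\theta=\frac{1+\theta\cdot g_0}\Psi\,\psi-\theta\cdot\varphi,\qquad\text{so that}\qquad\sum_{i<K}\omega_\theta(z_i)=1-\theta\cdot w.\tag{A.9}$$

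Choose $\theta_*=\pm(1,0,\dots,0)$ with $\theta_*\cdot g_0\ge0$. At $y=0$ we have $\varphi_1=0$ and $|\varphi|\le C\psi$. So at $y=0$,
$$\omega_{\theta_*}\ge\psi/\Psi,\qquad|\omega_\theta-\omega_{\theta_*}|\le C|\theta-\theta_*|\,\psi.$$
Hence, for $\theta$ in a small neighborhood $\Theta$ of $\theta_*$, we have $1+\theta\cdot g_0\ge0$ and
$$\omega_\theta(0,u)\ge0\qquad\text{for all }u\in U.\tag{A.10}$$
These supply rates have the form stated in the proposition.

**Step 2: a system with restricted inputs.** Consider the states
$$\chi=(\xi,\bar y,\kappa,i)\in\Xi\times Y\times[-1,1]^{2k}\times\{0,\dots,K-1\}\subset\mathbb R^{3k+m+2},$$
with output $\bar h(\chi)=y_i(\bar y,\kappa)$. Define a set $\mathcal D$ of allowed pairs $(\chi,u)$, and a successor $\bar f(\chi,u)$ on $\mathcal D$, as follows.

- If $1\le i\le2k$, every input $u=t\mathbf e$ with $|t|\le1$ is allowed. It replaces $\kappa_i$ by $t$ and increases $i$ by one.
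- For every other $i<K-1$, the input $u_i(\bar y,\kappa)$ is allowed. It increases $i$ by one.
- If $i=K-1$, the input $u_i(\bar y,\kappa)$ is allowed provided that $2\kappa$ is a legal move from $\xi$, leading to $\xi'$. The successor is $(\xi',\bar y,0,0)$.

Let $B=K\sup_{\theta,z}|\omega_\theta(z)|$ and
$$\bar V_\theta(\chi)=v_\theta(\xi)+B+\sum_{j<i}\omega_\theta(z_j(\bar y,\kappa))\in[0,1+2B].$$
For $i\le 2k$, changing $\kappa_i$ does not affect $z_j$ with $j<i$. So the dissipation inequality for $\omega_\theta$ holds with equality on $\mathcal D$ when $i<K-1$. For $i=K-1$, it follows from (3.1) and (A.9).

For fixed $i$, the maps $\bar f$, $\bar h$ and $\bar V_\theta$ are Lipschitz, uniformly in $\theta$. States with different $i$ are at distance at least one, and $\bar f(\chi,u)-\chi$, $\bar h$ and $\bar V_\theta$ are bounded. The maps are therefore Lipschitz on their whole domains, again uniformly in $\theta$.

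**Step 3: allowing every input.** A real Lipschitz function on a subset of a metric space extends to the whole space with the same constant [15]. Extend $\bar f$, $\bar h$ and $\bar V_\theta$ coordinatewise to all $\chi\in\mathbb R^{3k+m+2}$ and $u\in U$. Truncate the extensions so that $\bar h\in Y$ and $0\le\bar V_\theta\le1+2B$. Put
$$\Delta=\min\{1,\operatorname{dist}((\chi,u),\mathcal D)\}.$$
The function $\bar V_\theta(\bar f(\chi,u))-\bar V_\theta(\chi)-\omega_\theta(\bar h(\chi),u)$ is uniformly bounded, uniformly Lipschitz, and nonpositive on $\mathcal D$. It is therefore at most $L\Delta$ for some constant $L$. Enlarge $L$ so that $|y^TQ_\theta y|\le L$ on $Y$, where $Q_\theta$ is the $Q$-matrix of $\omega_\theta$.

We now add a state $s\in[0,1]$ that switches the output off after a forbidden input. The system $T$ is
$$\chi^+=\bar f(\chi,u),\qquad s^+=(2s-1-\Delta)_+,\qquad y=s\,\bar h(\chi).$$
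It is globally Lipschitz and has no feedthrough. The functions
$$V_\theta(\chi,s)=s\,(\bar V_\theta(\chi)+2L)$$
are nonnegative, uniformly bounded and uniformly Lipschitz. We check that they are storage functions. By (A.10),
$$\omega_\theta(s\bar h,u)=s\,\omega_\theta(\bar h,u)+(1-s)\,\omega_\theta(0,u)-s(1-s)\,\bar h^TQ_\theta\bar h\ \ge\ s\,\omega_\theta(\bar h,u)-Ls(1-s).$$
Since $s-s^+=\min\{s,1-s+\Delta\}$, we obtain
$$\begin{aligned}
V_\theta(\chi^+,s^+)-V_\theta(\chi,s)&=s\big(\bar V_\theta(\chi^+)-\bar V_\theta(\chi)\big)-(s-s^+)\big(\bar V_\theta(\chi^+)+2L\big)\\
&\le\omega_\theta(y,u)+Ls(1-s+\Delta)-2L\min\{s,1-s+\Delta\}\\
&\le\omega_\theta(y,u).
\end{aligned}$$
The last step uses $s\le1$ and $1-s+\Delta\le2$. This proves property 1.

Finally, let $x(\xi,\bar y)$ be the state with $\chi=(\xi,\bar y,0,0)$ and $s=1$. Its output is $\bar y$. For a legal move, the inputs $u_0,\dots,u_{K-1}$ of Step 1 keep $(\chi,u)$ in $\mathcal D$, and hence keep $s=1$. They produce the signals $z_0,\dots,z_{K-1}$ and end at $x(\xi',\bar y)$. Property 2 now follows from (A.9). ∎

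### Proof of Theorem 3.2

Take $T$ and $k$ from Proposition 3.6. Let $T_q$ be an $\epsilon$-abstraction that is faithful in case (a), or weakly faithful in case (b). By property 1, $T_q$ has a storage function $W_\theta$ for $\omega_\theta+C\beta$ for each $\theta\in\Theta$, with $C$ independent of $\theta$.

Fix $\bar y\in Y$. Write $\xi\sim q$ if $(x(\xi,\bar y),q)\in\mathcal R$, and let $\mathcal Q(\bar y)$ be the set of states $q$ that occur in this relation. Given $\xi\sim q$ and a legal move $(w,p)$ from $\xi$ to $\xi'$, match the $K$ steps of property 2 in $T_q$. The matching path does not depend on $\theta$. It ends at a state $q'$ with $\xi'\sim q'$, and by (2.1),
$$W_\theta(q')-W_\theta(q)\le1-\theta\cdot w+C(\epsilon+\beta)\qquad\text{for all }\theta\in\Theta.$$
Thus $\mathcal Q(\bar y)$ is a $C(\epsilon+\beta)$-tracker. Proposition 3.5 gives
$$\#\mathcal Q(\bar y)\ge c\,(\epsilon+\beta)^{-(3k-1)/2}.$$

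For each $q$, fix a state $x_q$ with $(x_q,q)\in\mathcal R'$. Since $T$ has no feedthrough, condition 2 of Definition 2.1 gives $\|H(q,\hat u)-h(x_q)\|\le\epsilon$ for every enabled $\hat u$. If $q\in\mathcal Q(\bar y)$, condition 1 gives $\|H(q,\hat u)-\bar y\|\le\epsilon$ for some enabled $\hat u$. Hence $\|\bar y-h(x_q)\|\le2\epsilon$.

The sets $\mathcal Q(\bar y)$ with $\bar y\in5\epsilon\mathbb Z^m\cap Y$ are therefore pairwise disjoint. There are at least $c\,\epsilon^{-m}$ of them, so
$$\#T_q\ge c\,\epsilon^{-m}(\epsilon+\beta)^{-(3k-1)/2},$$
with $k=d$ in case (a) and $k=d-1$ in case (b). ∎
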